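# Damped De-Biasing and the $m^{3/2}$ Edge Threshold for Covariance-Regularized Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher's Linear Discriminant (FLD) depends on a precision matrix. In High Dimension Low Sample Size (HDLSS) settings, this matrix is often assumed to be sparse. We determine how much classification accuracy that assumption buys. Let the dimension $p$ be proportional to the sample size $m$, let the eigenvalues be bounded, and let the unknown graph have $s$ edges. Neither the degrees nor the sparsity of the means is restricted. For $p-1\le s=o(m^{3/2})$, we find the exact limiting minimax error over all classifiers, and we attain it with a damped de-biasing step. The order $m^{3/2}$ is sharp, with no logarithmic gap. Beyond it, on an explicit parameter range, the minimax error jumps to its value with no sparsity at all, and ridge-regularized or classical FLD is minimax. The jump is the cost of not knowing the graph: with a known graph, the smaller error persists for all $s=o(m^2)$.

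## 1 Introduction

FLD separates two Gaussian classes along the vector $\beta=\Theta\delta$, where $\delta$ is the difference of the class means and $\Theta$ is the precision matrix. When $p$ is comparable to $m$ or larger, the sample versions of both quantities are poor, and so is the resulting classifier [Bickel and Levina, 2004].

Three remedies are common. Ridge regularization assumes no structure [Friedman, 1989]. Direct methods assume that $\beta$ is sparse [Cai and Liu, 2011; Mai et al., 2012]. Covariance-Regularized FLD (CRLD) leaves the means arbitrary and plugs in a sparse estimate of $\Theta$ [Witten and Tibshirani, 2009].

Xiong et al. [2018] observed that the link between the sparsity of $\Theta$ and classification accuracy is poorly understood. They proposed a de-biased version of CRLD, called DBLD. However, the convergence rates they compare vanish only when $m\gg p$. This leaves three questions in the setting for which CRLD was designed. What accuracy is attainable? How sparse must the graph be for sparsity to help? How much bias should be removed?

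**Our Contributions.** We answer these questions when $p/m\to\gamma\in(0,\infty)$.

1. We find the exact limiting minimax error for $p-1\le s=o(m^{3/2})$, for every eigenvalue bound, class separation and $\gamma$ (Theorem 2). The limit does not depend on $s$. A single known star is as hard as all unknown graphs in this range together.

2. We attain the limit with a Damped De-biased Linear Discriminant, DDLD (Theorem 1). For strong signals and a loose eigenvalue bound, the optimal de-biasing step has length $1/(1+\sqrt\gamma)$.

3. We prove a second lower bound for $s\gg m^{3/2}$ (Theorem 3). Under an explicit condition, which holds whenever the Mahalanobis separation satisfies $\Delta^2\le32\gamma$, this bound is strictly larger and is attained by a rule that ignores sparsity.

The exponent has a simple source. Entries of $\Theta$ much smaller than $m^{-1/2}$ cannot be located, yet somewhat more than $\sqrt m$ of them per row can move an eigenvalue by a constant.

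**Notations.** We write $|v|_q$ for the $\ell_q$ norm and $|v|_M=(v^\top Mv)^{1/2}$. For a matrix $M$, $M_j$ is its $j$th column and $\|M\|$ is its spectral norm. The norm $\|M\|_{(k)}$ is the maximum of $|v^\top Mv'|$ over $k$-sparse unit vectors $v,v'$. The map $\mathrm{clip}_\lambda$ projects each coordinate onto $[-\lambda,\lambda]$, and $\eta_\lambda(v)=v-\mathrm{clip}_\lambda(v)$ is soft thresholding. The standard normal distribution function is $\Phi$, and "w.h.p." means with probability tending to one. Constants $C$ do not depend on $m$.

## 2 Preliminaries

This section defines the minimax problem, recalls DBLD, and collects the tools we use.

### 2.1 FLD for Binary Classification

We observe $m/2$ independent samples from each of $\mathcal N(\mu_+,\Sigma)$ and $\mathcal N(\mu_-,\Sigma)$. A test point $x$ has a uniform label $\ell\in\{\pm1\}$. Put $\Theta=\Sigma^{-1}$, $\delta=\mu_+-\mu_-$ and $\beta=\Theta\delta$. Throughout, $p/m\to\gamma\in(0,\infty)$, while $K>1$ and $0<\Delta<B$ are fixed.

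**Assumption 1.** The eigenvalues of $\Theta$ lie in $[1/K,K]$.

**Assumption 2.** $\Delta\le|\delta|_\Theta\le B$.

**Assumption 3.** $\Theta$ has at most $s$ edges, that is, pairs $i<j$ with $\Theta_{ij}\ne0$.

The minimax error is
$$\mathcal R_m(s)=\inf_{\hat f}\ \sup\ \mathbb P\big(\hat f(x)\ne\ell\big).$$
The infimum is over all trained classifiers, linear or not. The supremum is over all parameters satisfying Assumptions 1–3. Our estimates are uniform over these parameters.

Three constants describe the answer. Let $\omega=(K-1/K)/2$ and $q(y)=K^2-(K^2-1)y$. Define positive $D_0,D_1,D_2$ by
$$D_0^2=\frac{\Delta^4}{\Delta^2+4\gamma},$$
$$D_1^2=\Delta^2-\min_{0\le t'\le t\le1}\Big\{\Delta^2\|T\|^2+4\gamma t^2\Big\},\qquad T=\begin{pmatrix}1-t&\omega(t-t')\\0&\sqrt\gamma\,t'\end{pmatrix},\tag{1}$$
$$D_2^2=\max_{0\le y\le1}G(y),\qquad G(y)=\frac{\Delta^4(1-\gamma y^2)}{\Delta^2+4\gamma q(y)^2}.\tag{2}$$
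Taking $t=t'$ small shows that the minimum in (1) is below $\Delta^2$. In particular, $\|T\|<1$ at a minimizer.

Let $\bar\mu$ be the mean of all training samples, and put $\mathrm{snr}(b)=\delta^\top b/|b|_\Sigma$. If $b$ is independent of $\bar\mu$, the rule $\mathrm{sign}((x-\bar\mu)^\top b)$ has conditional error
$$\Phi\Big(-\frac{\mathrm{snr}(b)}{2\sqrt{1+1/m}}\Big).\tag{3}$$
We control $\mathrm{snr}$ through the loss
$$F(b)=b^\top\Sigma b-2\delta^\top b=|b-\beta|_\Sigma^2-|\delta|_\Theta^2.$$
If $F(b)\le-D^2$ with $D>0$, then $2\delta^\top b\ge D^2+|b|_\Sigma^2\ge2D|b|_\Sigma$, so $\mathrm{snr}(b)\ge D$.

### 2.2 Covariance-Regularized FLD and De-Biasing

Let $\bar\delta$ be the difference of the sample means and $S$ the pooled sample covariance. CRLD uses $b=\hat\Theta\bar\delta$ with a sparse estimate $\hat\Theta$. Written with the pooled covariance, the correction of Xiong et al. [2018] is
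$$b\ \mapsto\ b+\hat\Theta(\bar\delta-Sb).\tag{4}$$
For $n+2$ balanced samples, $\bar\delta\sim\mathcal N(\delta,4\Sigma/(n+2))$ and $nS$ has the Wishart law $W_p(n,\Sigma)$. These two statistics and the overall mean are independent.

### 2.3 Tools

The first fact follows from Bernstein's inequality, nets and a union bound [Vershynin, 2018, Chapter 4].

**Fact 1.** Let $n\asymp p$, and fix $N\le4^p$ subspaces of dimension at most $k$. W.h.p., all unit vectors $v,v'$ in their union satisfy
$$|v^\top(S-\Sigma)v'|+|v^\top(\bar\delta-\delta)|\le C\sqrt{\frac{k+\log(Np)}{n}}.$$
In particular, $\|S\|+|\bar\delta|_2\le C$ w.h.p.

**Fact 2** [Wang and Jiang, 2018, Theorems 3.1 and 2.3]. Let $nS\sim W_p(n,\Sigma)$ and $\bar\delta\sim\mathcal N(\delta,4\Sigma/n')$ be independent, with $n/m\to1$ and $n'/m\to1$. Let $\rho_m\to\rho>0$. Define $\zeta>0$ and $g$ by
$$\frac\rho\zeta+\frac1n\operatorname{tr}\Sigma(\Sigma+\zeta I)^{-1}=1,\qquad g=\frac1n\operatorname{tr}\Sigma^2(\Sigma+\zeta I)^{-2}.$$
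Under Assumptions 1 and 2,
$$\mathrm{snr}\big((S+\rho_mI)^{-1}\bar\delta\big)=\frac{\sqrt{1-g}\ \delta^\top(\Sigma+\zeta I)^{-1}\delta}{\sqrt{\delta^\top\Sigma(\Sigma+\zeta I)^{-2}\delta+4g}}+o_p(1).$$
If $\gamma<1$, then $\mathrm{snr}(S^{-1}\bar\delta)=\sqrt{1-\gamma}\,|\delta|_\Theta^2/(|\delta|_\Theta^2+4\gamma)^{1/2}+o_p(1)$.

We have rewritten their formulas in terms of $\zeta$. Their hypotheses on limiting spectral measures hold along a subsequence of any subsequence, since the spectra are bounded. Factors $1+o(1)$ in $\rho$ or in the noise of $\bar\delta$ change the vectors by $o_p(1)$.

**Lemma 1.** Let $nS\sim W_p(n,\Sigma)$ and fix $v$. On an enlarged probability space,
$$Sv=(1+\alpha)\Sigma v+\sigma\xi,\qquad \sigma^2=v^\top Sv/n,$$
where $\xi\sim\mathcal N(0,\Sigma)$ is independent of $\sigma$, and $\mathbb E\alpha^2\le3/n$.

**Proof.** We may assume $|v|_\Sigma=1$. Write $S=X^\top X/n$ and $y=Xv$. The matrix $X-y(\Sigma v)^\top$ is independent of $y$, and its rows have covariance $\Sigma-\Sigma vv^\top\Sigma$. Thus $Sv=(|y|_2^2/n)\Sigma v+\sigma\xi'$, where $\sigma=|y|_2/n$ and $\xi'$ is an independent Gaussian vector with that covariance. Take an independent $Z\sim\mathcal N(0,1)$. Set $\xi=\xi'+Z\Sigma v$ and $\alpha=|y|_2^2/n-1-\sigma Z$. ∎

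## 3 The Proposed Algorithm

We describe DDLD, discuss its cost, and then bound its error.

### 3.1 DDLD: Damped De-Biased Estimation

DDLD changes (4) in three ways. It starts from a sparse discriminant, it shortens the step, and it refits the few coordinates on which $\hat\Theta$ is unreliable.

Let $(t,t')$ attain the minimum in (1). The tuning constants are $\epsilon\in(0,1/10]$, $R$ and $A\ge1$. Put
$$\lambda=A/\sqrt p,\qquad \mathcal C=\{c:|c|_2\le R,\ |c|_1\le R/\lambda\}.$$
Choose an integer $d$ with $s/d=o(m)$, as specified below, and put $n_H=1+\lceil6s/d\rceil=o(p)$.

> **Algorithm 1: DDLD Estimation**
>
> 1. Form balanced folds $1,\dots,5$, each of size $2\lfloor\epsilon m/2\rfloor$. The remaining samples form fold $0$. On fold $i$, compute $\bar\delta_i$, $S_i$ and $F_i(b)=b^\top S_ib-2\bar\delta_i^\top b$.
> 2. *(Sparse start)* Let $b$ minimize $F_1(b)+2\lambda|b|_1$ over $\mathcal C$.
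> 3. *(Damped residual)* Set $r=t'(\bar\delta_0-S_0b)+(t-t')\big(\bar\delta_0-\eta_\lambda(\bar\delta_1)\big)$ and $z=\mathrm{clip}_{2\lambda}(r)$.
> 4. *(De-biasing)* Compute $\hat\Theta$ from folds 2–4, and set $v=\mathrm{clip}_{1/\sqrt{n_H}}(\hat\Theta^\top z)$.
> 5. *(Sparse refit)* Return a minimizer $\hat\beta$ of $F_5$ over $b+v+\mathcal C$.

**The Precision Estimator.** There are three cases. Here $n$ is the number of degrees of freedom of a small fold.

*(a) Unknown graph, $s=o(m^{3/2})$.* Take $d=o(\sqrt m)$ and $k=2\lceil\sqrt m\rceil$. Take $\tau\to\infty$ with $\tau d=o(\sqrt m)$. A *pilot* for $S$ is a symmetric matrix $M$ that satisfies Assumptions 1 and 3 and
$$\|MS-I\|_{(j)}\le\sqrt{j/m}\,\log m\qquad\text{for }j\in\{1,k\}.\tag{5}$$
Use $M=I$ if no pilot exists. Let $M'$ be a pilot for $S_2$ and $M$ a pilot for $S_3$. Define
$$\tilde\Theta=M+M'-MS_4M',\qquad \sigma_j^2=M_j'^\top S_4M_j'/n,\qquad \hat H=\{i:|M_i-M_i'|_1>\log m\},$$
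$$\hat\Theta_{ij}=\eta_{\tau\sigma_j}(\tilde\Theta_{ij})\,\mathbf 1\{i\notin\hat H\}.$$

*(b) Unknown graph, $s=o(m^{3/2}/\sqrt{\log m})$.* Take $d=o(\sqrt{m/\log m})$ and use CLIME [Cai et al., 2011]. That is, $\hat\Theta_j$ minimizes $|c|_1$ subject to $|S_2c-e_j|_\infty\le C\sqrt{\log m/m}$, for a large $C$. It is zero if the program is infeasible.

*(c) Known graph, $s=o(m^2)$.* Take $d=o(m)$. Let $J$ consist of $j$ and its neighbors. If $|J|\le d$, set $\hat\Theta_{J,j}=\frac{n-|J|-1}{n}\big((S_2)_{JJ}\big)^{-1}e_j$. All other entries are zero.

**The DDLD Classifier.** The prediction is $\mathrm{sign}((x-\bar\mu)^\top\hat\beta)$.

### 3.2 Complexity Analysis of DDLD

The sample moments cost $O(p^2m)$ operations. Steps 2 and 5 are convex programs. Case (b) solves $p$ linear programs, and case (c) solves at most $p$ linear systems.

**Remark 1.** DDLD runs in polynomial time in cases (b) and (c). Case (a) searches over graphs. It serves to remove the last factor $\sqrt{\log m}$ from the statistical threshold.

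### 3.3 Convergence Analysis of DDLD

**Lemma 2.** Let $b_0$ be independent of fold $i$, with $|b_0|_2\le4R$. W.h.p.,
$$\sup_{c\in\mathcal C}|F_i(b_0+c)-F(b_0+c)|\le C\sqrt{\log(eA)/A},$$
where $C$ does not depend on $A$.

**Proof.** Keep the $k_0=\lceil p/A\rceil$ largest entries of $c$. This moves $c$ by at most $|c|_1/\sqrt{k_0}\le R/\sqrt A$ in $\ell_2$. W.h.p., $F_i-F$ is $C$-Lipschitz on the ball of radius $5R$. After truncation, $b_0+c$ lies in one of $\binom p{k_0}\le(eA)^{k_0}$ subspaces of dimension at most $k_0+1$. Apply Fact 1. ∎

The next lemma explains why $\omega$ appears in (1).

**Lemma 3.** Let $b_*$ minimize $F(b)+2\lambda|b|_1$ over $\mathbb R^p$. Put
$$\nu=\delta-\Sigma b_*,\qquad w=\mathrm{clip}_\lambda(\delta)-\nu,\qquad h=|b_*|_\Sigma^2,\qquad u=|\nu|_\Theta^2.$$
Then $|\nu|_\infty\le\lambda$, $\ u+h+2\lambda|b_*|_1=|\delta|_\Theta^2$, and $|w|_\Theta\le\omega\sqrt h$.

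**Proof.** The optimality conditions give $|\nu|_\infty\le\lambda$ and $\nu^\top b_*=\lambda|b_*|_1$. Expanding $|\nu+\Sigma b_*|_\Theta^2$ gives the identity.

Since $\nu$ and $\mathrm{clip}_\lambda(\delta)$ both lie in $[-\lambda,\lambda]^p$, we have $b_*^\top w\le0$ and $\eta_\lambda(\delta)^\top w\ge0$. Also $w=\Sigma b_*-\eta_\lambda(\delta)$. Assume $w\ne0$ and put $c=|w|_2^2/|w|_\Theta^2$. Then
$$|w|_2^2\le b_*^\top(\Sigma-cI)w\le\sqrt h\,|(\Sigma-cI)w|_\Theta=\sqrt h\,\Big(|w|_\Sigma^2-\frac{|w|_2^4}{|w|_\Theta^2}\Big)^{1/2}.$$
Kantorovich's inequality states that $|w|_\Sigma^2|w|_\Theta^2\le(1+\omega^2)|w|_2^4$. So the right side is at most $\omega\sqrt h\,|w|_2^2/|w|_\Theta$. ∎

We do not need a consistent estimate of $\Theta$ in spectral norm. It suffices to estimate its action on a vector with small entries, on most coordinates.

**Lemma 4.** Let $z$ be independent of folds 2–4, with $|z|_\infty\le C/\sqrt p$. In each of cases (a)–(c), there is a possibly random set $H$ with $|H|\le n_H$ such that
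$$|(\hat\Theta^\top z-\Theta z)_{H^c}|_2=o_p(1).$$

**Proof.** Condition on $z$. Call a column *heavy* if it has more than $d$ nonzero entries. A matrix with $s$ edges has at most $2s/d$ heavy columns.

*Case (a).* Let $H$ index the columns that are heavy in $\Theta$, $M$ or $M'$. Put $E=M-\Theta$, $E'=M'-\Theta$ and $\Xi=E\Sigma E'$, so $\|\Xi\|\le K^3$. In this case, $\lesssim$ hides powers of $\log m$.

*The pilots.* By Fact 1, w.h.p. $\Theta$ is a pilot for both $S_2$ and $S_3$. Also w.h.p., both quadratic forms are at least $1/(2K)$ on $k$-sparse unit vectors. For $j\notin H$, the vector $E_j$ is $2d$-sparse, so
$$\frac{|E_j|_2^2}{2K}\le|E_j|_1|S_3E_j|_\infty\le\sqrt{2d}\,|E_j|_2\,\frac{2\log m}{\sqrt m}.$$
Hence $|E_j|_2\lesssim m^{-1/4}$ and $|E_j|_1=o(\log m)$. The same bounds hold for $E'_j$. In particular, $\hat H\subseteq H$.

*The remaining bias has few large entries.* For $j\notin H$ and $i\notin\hat H$, write
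$$\Xi_{ij}=\big((MS_3-I)E_j'\big)_i-M_i^\top(S_3-\Sigma)E_j'.$$
The pilot $M'$ is independent of $S_3$. By Fact 1, w.h.p. the last term is bounded, for all such $i,j$, by
$$|M_i'^\top(S_3-\Sigma)E_j'|+(\log m)\,|(S_3-\Sigma)E_j'|_\infty\lesssim m^{-3/4}.$$
By (5), any $k$ entries of the first term have $\ell_2$ norm $\lesssim\sqrt k\,m^{-3/4}$. So the $k$ largest values $|\Xi_{ij}|$ with $i\notin\hat H$ have sum $\lesssim km^{-3/4}$, and each other value is $\lesssim m^{-3/4}$. Therefore
$$\max_{j\notin H}\ \sum_{i\notin\hat H}\min\{|\Xi_{ij}|,\ m|\Xi_{ij}|^3\}\lesssim m^{-1/4}.\tag{6}$$

*Thresholding.* Condition on folds 2 and 3, on the event where the above bounds hold. Set the coordinates of $z$ in $\hat H$ to zero. This leaves $\hat\Theta^\top z$ unchanged and moves $\Theta z$ by $o(1)$.

We have $M+M'-M\Sigma M'=\Theta-\Xi$. For each $j\notin H$, Lemma 1 therefore gives
$$\tilde\Theta_j=\Theta_j-\Xi_j-\alpha_j(M_j+M\Sigma E_j')+\sigma_j\xi,$$
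where $\xi\sim\mathcal N(0,M\Sigma M)$ is independent of $\sigma_j$. Chi-square moments give $\mathbb E\sigma_j^2\le C/m$ and $\mathbb E(m\sigma_j^2)^{-2}\le C$.

Put $U_j=\sigma_jz^\top\eta_\tau(\xi-\Xi_j/\sigma_j)$. Soft thresholding is 1-Lipschitz and satisfies $|\eta_\theta(a+x)-a-\eta_\theta(x)|\le2\theta\,\mathbf 1\{a\ne0\}$. Thus
$$|z^\top\hat\Theta_j-z^\top\Theta_j-U_j|\le|\alpha_j|\big(K\sqrt d\,|z|_\infty+K^2|z|_2|E_j'|_2\big)+2d\tau\sigma_j|z|_\infty.$$
The right side has mean square $o(1/m)$, uniformly in $j\notin H$. It remains to prove that $\sum_{j\notin H}\mathbb EU_j^2\to0$.

The Gaussian Poincaré inequality and Markov's inequality give
$$\operatorname{Var}(U_j\mid\sigma_j)\le K^3\sigma_j^2\sum_iz_i^2\,\mathbb P\big(|\xi_i-\Xi_{ij}/\sigma_j|>\tau\mid\sigma_j\big)\le\frac{K^3|z|_\infty^2}{\tau^2}\big(K^3p\sigma_j^2+|\Xi_j|_2^2\big).$$
The expectations of these bounds sum to $O(\tau^{-2})$.

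For the conditional mean, let $\psi_i(x)=\mathbb E\eta_\tau(x+\xi_i)$. This function is odd and does not depend on $j$. It satisfies $0\le\psi_i'\le1$ and $\psi_i'(0)\le K^3/\tau^2$. Since $\operatorname{Var}\xi_i\ge K^{-3}$, it also satisfies $|\psi_i'''|\le C$. Hence
$$|\psi_i(x)-\psi_i'(0)x|\le C\min\{|x|,|x|^3\}.$$
Put $z_i'=\psi_i'(0)z_i$. By (6),
$$\big|\mathbb E(U_j\mid\sigma_j)+(\Xi^\top z')_j\big|\lesssim m^{-3/4}\big(1+(m\sigma_j^2)^{-1}\big).$$
The mean squares of the right side sum to $o(1)$, and $|\Xi^\top z'|_2=O(\tau^{-2})$. This proves case (a).

*Case (b).* Let $H$ index the heavy columns of $\Theta$. W.h.p., every $\Theta_j$ is feasible and all entries of $S_2-\Sigma$ are $O(\sqrt{\log m/m})$. Fix $j\notin H$ and put $c=\hat\Theta_j-\Theta_j$. Minimality of the $\ell_1$ norm gives $|c|_1\le2\sqrt d\,|c|_2$. Since $d\sqrt{\log m/m}\to0$,
$$|c|_2^2/(2K)\le c^\top S_2c\le C|c|_1\sqrt{\log m/m}.$$
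So $|c|_1\le Cd\sqrt{\log m/m}=o(1)$, and $|z^\top c|=o(p^{-1/2})$ uniformly in $j\notin H$.

*Case (c).* Let $H$ consist of the nodes with $|J|>d$. For the other nodes, $(\Sigma_{JJ})^{-1}e_j=\Theta_{J,j}$. By the first two moments of the inverse Wishart law [von Rosen, 1988], $z^\top\hat\Theta_j$ is unbiased and has variance at most $C|z_J|_2^2/n$. These variances sum to $O(d/n)=o(1)$. ∎

**Theorem 1.** Let $\varepsilon_0>0$. In each of cases (a)–(c), the constants $R,\epsilon,A$ can be chosen so that the worst-case error of DDLD has limit superior at most $\Phi(-D_1/2)+\varepsilon_0$. If $s=o(m)$, a variant of DDLD satisfies the same bound with $D_0$ in place of $D_1$.

**Proof.** Write $o_A$ for a random scalar or vector $Y$ such that $\lim_{A\to\infty}\limsup_m\sup\mathbb P(|Y|_2>a)=0$ for every $a>0$. Use the notation of Lemma 3, and take $R\ge\max\{\sqrt KB,B^2\}$. Then $b_*\in\mathcal C$.

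*The sparse start.* The population objective at $b$ exceeds its minimum by at least $|b-b_*|_\Sigma^2$. So Lemma 2 gives $b-b_*=o_A$.

Next, $\mathbb E|\eta_\lambda(\bar\delta_1)-\eta_\lambda(\delta)|_2^2\le C/A^2$. Indeed, at most $Cp/A^2$ coordinates have $|\delta_j|>\lambda/2$, and each contributes at most $C/p$. Any other coordinate contributes only if its noise exceeds $\lambda/2$. By the fourth moment, that contribution is at most $C/(pA^2)$.

*The damped step.* Condition on fold 1 and apply Lemma 1 to $S_0b$. With $\gamma'=\gamma/(1-5\epsilon)$,
$$r=t\nu+(t-t')w+\sigma\xi+o_A,\qquad p\sigma^2=\gamma'(4t^2+t'^2h)+o_A,\tag{7}$$
where $\xi\sim\mathcal N(0,\Sigma)$. The deterministic part equals $t'\nu+(t-t')\mathrm{clip}_\lambda(\delta)$, which lies in $[-\lambda,\lambda]^p$. Also
$$|\eta_\lambda(\sigma\xi)|_2^2\le\lambda^{-2}\sum_j\sigma^4\xi_j^4=o_A.$$
Hence $z-r=o_A$.

Now $\beta=b_*+\Theta\nu$ and $|\xi|_\Theta^2/p\to1$ in probability. The cross term between $\sigma\xi$ and the deterministic part is $o_p(1)$. Lemma 3 gives
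$$|b+\Theta z-\beta|_\Sigma^2\le\big((1-t)\sqrt u+\omega(t-t')\sqrt h\big)^2+\gamma'(t'^2h+4t^2)+o_A.$$
As $u+h\le|\delta|_\Theta^2$, this is at most $|\delta|_\Theta^2\|T\|^2+4\gamma t^2+O(\epsilon)+o_A$. Since $\|T\|<1$ and $|\delta|_\Theta\ge\Delta$,
$$F(b+\Theta z)\le-D_1^2+O(\epsilon)+o_A.\tag{8}$$

*The refit.* By (7), $|\Theta z|_2\le C_1$ outside an event whose probability vanishes as $m\to\infty$ and then $A\to\infty$. Here $C_1$ depends only on $K,B,\gamma$. Require also that $R\ge2C_1+1$.

Let $H'$ be the union of $H$ and the set where $|(\Theta z)_j|>n_H^{-1/2}$. Then $|H'|\le(1+C_1^2)n_H=o(p)$. Let $c_0$ equal $\Theta z-v$ on $H'$ and zero elsewhere. The clipping in step 4 gives $|c_0|_2\le2C_1+1$, so $c_0\in\mathcal C$ for large $m$. Lemma 4 gives $|v+c_0-\Theta z|_2=o_p(1)$. Lemma 2 on fold 5 now yields
$$F(\hat\beta)\le F(b+v+c_0)+o_A\le-D_1^2+O(\epsilon)+o_A.$$
Choose $\epsilon$ small and then $A$ large, and apply (3).

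*The case $s=o(m)$.* Put $t_0=\Delta^2/(\Delta^2+4\gamma)$. Run step 5 with $b=0$ and $v=t_0\operatorname{diag}(S_2)^{-1}\bar\delta_0$. Both $v$ and $t_0\Theta\bar\delta_0$ have bounded norm w.h.p. They agree up to $o_p(1)$ outside the at most $2s$ non-isolated nodes. Moreover, $F(t_0\Theta\bar\delta_0)\le-D_0^2+O(\epsilon)+o_p(1)$. The refit argument applies again. ∎

**Remark 2.** A full step from the dense CRLD vector can hurt. Suppose $\hat\Theta=\Theta=I$ and $|\delta|_2=\Delta$. CRLD has limiting $\mathrm{snr}$ equal to $D_0$. By Lemma 1, step (4) lowers it to $D_0/\sqrt{1+\gamma}$.

## 4 Minimax Analysis

We first show that DDLD is optimal. We then show that its range of sparsity cannot be extended.

### 4.1 Below $m^{3/2}$ Edges

**Theorem 2.** If $s=o(m)$, then $\mathcal R_m(s)\to\Phi(-D_0/2)$. If $p-1\le s=o(m^{3/2})$, then
$$\mathcal R_m(s)\to\Phi(-D_1/2).$$
If the classifier is told the graph, the second limit holds for all $p-1\le s=o(m^2)$.

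**Proof.** Theorem 1 gives the upper bounds. We prove the lower bound with $D_1$ on a fixed star.

*A finite-dimensional game.* Let $\mathcal V$ be the set of pairs $(h,V)$ with $h\ge0$, $V$ a positive semidefinite $2\times2$ matrix, $V_{11}+h=\Delta^2$ and $V_{22}\le\omega^2h$. For $(t,t')\in\mathbb R^2$, put
$$J=e^\top Ve+\gamma(4t^2+ht'^2),\qquad e=(1-t,\ t'-t)^\top.$$
Then
$$\max_{\mathcal V}J=\max_{u,h\ge0,\ u+h=\Delta^2}\Big\{\big(|1-t|\sqrt u+\omega|t-t'|\sqrt h\big)^2+\gamma(4t^2+ht'^2)\Big\}.$$
This does not increase if we project $t$ and $t'$ onto $[0,1]$ and then replace $t'$ by $\min\{t,t'\}$. On the resulting triangle, it equals the objective in (1).

The payoff $J$ is convex in $(t,t')$ and affine on the compact convex set $\mathcal V$. The minimax theorem gives
$$\Delta^2-D_1^2=\max_{\mathcal V}\mathcal M(h,V),\qquad \mathcal M(h,V)=\inf_{t,t'}J.\tag{9}$$
Here $\mathcal M(h,V)$ is the posterior variance of $\nu$ when $(\nu,a)\sim\mathcal N(0,V)$ and we observe
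$$\nu+a+2\sqrt\gamma\,Z_1,\qquad a+\sqrt{\gamma h}\,Z_2,\tag{10}$$
with independent standard normal noise. The function $\mathcal M$ is concave and nonnegative. Its maximum is therefore approached at points with $h>0$, $V\succ0$ and $V_{22}<\omega^2h$. Fix such a point, with $\Delta$ replaced by some $\Delta'\in(\Delta,B)$.

*The prior.* Draw independent pairs $(\nu_j,a_j)\sim\mathcal N(0,V/p)$ for $2\le j\le p$. Given the label $\ell$, generate
$$x_1=\tfrac12\ell\sqrt h+Z_1,\qquad x_j=\tfrac12\ell\nu_j+a_jx_1/\sqrt h+Z_j,$$
with independent standard normal $Z_j$. The graph is a star, and $|\delta|_\Theta^2=h+|\nu|_2^2\to\Delta'^2$ in probability.

Put $\chi=\sqrt{1+\omega^2}=(K+1/K)/2$. Multiply $x_1$ by $\chi^{1/2}$ and the other coordinates by $\chi^{-1/2}$. This known rescaling does not affect the Bayes error. Afterwards, $p-2$ eigenvalues of $\Sigma$ equal $1/\chi$. The other two have product $1$ and sum $\chi+(1+|a|_2^2/h)/\chi$, which is at most $K+1/K$ w.h.p. So Assumptions 1–3 hold w.h.p., and $\mathcal R_m(s)$ is at least the Bayes error minus $o(1)$.

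*The Bayes error.* Let $\mathbf Z$ be the $m\times2$ matrix with rows $(\ell/2,\ x_1/\sqrt h)$ from the training data. Under the posterior, the pairs $(\nu_j,a_j)$ are independent Gaussians, with means $(\hat\nu_j,\hat a_j)$ and common covariance $\Omega=(pV^{-1}+\mathbf Z^\top\mathbf Z)^{-1}$. We have $p\Omega\preceq V$, and in probability
$$p\Omega\to\Big(V^{-1}+\frac{\mathbf 1\mathbf 1^\top}{4\gamma}+\frac{e_2e_2^\top}{\gamma h}\Big)^{-1}.$$
This is the posterior covariance in (10). Hence $\mathbb E|\hat\nu|_2^2\to V_{11}-\mathcal M(h,V)$.

Condition on the training data, the test label $\ell$ and the test coordinate $x_1$. The other test coordinates are then Gaussian, with mean $\ell\hat\nu/2+\hat ax_1/\sqrt h$ and covariance $(1+\vartheta)I$, where $0\le\vartheta\le C(1+x_1^2)/p$. Replacing $\vartheta$ by zero costs at most $C\sqrt p\,\vartheta$ in total variation, which tends to zero in mean.

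After this replacement, the classes are Gaussian with a common covariance and squared Mahalanobis distance $h+|\hat\nu|_2^2$. The function $y\mapsto\Phi(-\sqrt y/2)$ is convex. Jensen's inequality gives
$$\liminf_m\mathcal R_m(s)\ge\Phi\Big(-\tfrac12\sqrt{\Delta'^2-\mathcal M(h,V)}\Big).$$
Optimize using (9), and let $\Delta'\downarrow\Delta$.

For the bound with $D_0$, take $\Sigma=I$, $\mu_\pm=\pm\nu/2$ and $\nu\sim\mathcal N(0,\Delta'^2I/p)$. The same calculation without a hub gives $\mathbb E|\hat\nu|_2^2\to\Delta'^4/(\Delta'^2+4\gamma)$. ∎

**Corollary 1.** We have $D_1=D_0$ if and only if $\Delta^2\le4\sqrt\gamma$. If $\Delta^2>4\sqrt\gamma$, then
$$D_1^2\ge\Delta^2-\frac{\gamma(\Delta^2+4)}{(1+\sqrt\gamma)^2}.\tag{11}$$
If also $\omega^2\ge\sqrt\gamma$, equality holds and $t=t'=1/(1+\sqrt\gamma)$ is optimal.

**Proof.** We have $\|T\|\ge1-t$. The function $\Delta^2(1-t)^2+4\gamma t^2$ has its unique minimum $\Delta^2-D_0^2$ at $t_0=\Delta^2/(\Delta^2+4\gamma)$. At $t=t_0$, the equality $\|T\|=1-t$ holds exactly when $t'=t_0$ and $\sqrt\gamma\,t_0\le1-t_0$. This proves the first claim.

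The choice $t=t'=1/(1+\sqrt\gamma)$ gives (11). For equality, use (9) with $4+h=(\Delta^2+4)/(1+\sqrt\gamma)$, $V_{11}=\sqrt\gamma(4+h)$ and $a=-h\nu/(4+h)$. Then $V_{22}\le\sqrt\gamma\,h$, so the point is feasible. By (10), $1/\mathcal M=1/V_{11}+1/(\gamma(4+h))$, which matches (11). ∎

### 4.2 Beyond $m^{3/2}$ Edges

Above the threshold, a sparse precision matrix can imitate a dense rank-one perturbation of the identity.

**Lemma 5.** Suppose $s/m^{3/2}\to\infty$. Let $|w|_2\le K$ and $\bar\Theta=I+ww^\top$. There is a random symmetric matrix $W$ such that $\bar\Theta+W$ always has at most $s$ edges, $\|W\|=o(1)$, and
$$\mathrm{KL}\Big(\mathbb E_W\,\mathcal N\big(0,(\bar\Theta+W)^{-1}\big)^{\otimes2m}\ \Big\|\ \mathcal N\big(0,\bar\Theta^{-1}\big)^{\otimes2m}\Big)=o(m).$$
Both estimates are uniform in $w$.

**Proof.** Put $a=m^{1/4}s^{-1/2}$, so that $ma^2\to0$ and $p/a=o(s)$. Independently for $i<j$, round $w_iw_j$ at random to an adjacent multiple of $a$, preserving its mean. Let $W$ be the symmetric matrix of rounding errors, with zero diagonal. Then
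$$\mathbb EW_{ij}=0,\qquad|W_{ij}|\le a,\qquad v_{ij}:=\mathbb EW_{ij}^2\le a|w_iw_j|.$$
The expected number of edges is at most $|w|_1^2/a\le K^2p/a=o(s)$. Also
$$\mathbb E\operatorname{tr}W^4\le2\sum_i\Big(\sum_jv_{ij}\Big)^2+a^2\sum_{i,j}v_{ij}\le Ca^2p.$$
Call $W$ *good* if there are at most $s$ edges and $\operatorname{tr}W^4\le a\sqrt p$. This holds w.h.p. and implies $\|W\|=o(1)$. We use the law of $W$ conditioned on being good.

Let $W'$ be an independent copy. Gaussian integration shows that the $\chi^2$ divergence between the two laws in the lemma satisfies $1+\chi^2=\mathbb E[e^{m\Lambda}\mid W,W'\text{ good}]$, where
$$\Lambda=\log\frac{\det(\bar\Theta+W)\det(\bar\Theta+W')}{\det\bar\Theta\,\det(\bar\Theta+W+W')}.$$
For symmetric $Y$ with $\|Y\|\le1/2$, we have $\det(\bar\Theta+Y)=\det(I+Y)\,(1+w^\top(I+Y)^{-1}w)$. Hence
$$\log\frac{\det(\bar\Theta+Y)}{\det\bar\Theta}=\operatorname{tr}Y-\tfrac12\operatorname{tr}Y^2+\tfrac13\operatorname{tr}Y^3+O(\operatorname{tr}Y^4+\|Y\|).$$
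Uniformly over good pairs, this gives
$$\Lambda=\operatorname{tr}(WW')-\operatorname{tr}(W^2W')-\operatorname{tr}(WW'^2)+o(1).$$

We bound each term under the unconditioned law. The variables $6mW_{ij}W'_{ij}$, $i<j$, are independent, centered and eventually bounded by $1$. Therefore
$$\mathbb Ee^{3m\operatorname{tr}(WW')}\le\exp\Big(36m^2\sum_{i<j}v_{ij}^2\Big)\le e^{Cm^2a^2}=e^{o(m)}.$$
For a fixed good $W$, Hoeffding's lemma gives
$$\mathbb E_{W'}e^{-3m\operatorname{tr}(W^2W')}\le e^{Cm^2a^2\operatorname{tr}W^4}=e^{o(m)}.$$
The third term is symmetric to the second. Hölder's inequality gives $1+\chi^2=e^{o(m)}$, and $\mathrm{KL}\le\log(1+\chi^2)$. ∎

**Theorem 3.** Suppose $s/m^{3/2}\to\infty$, which includes the case of no sparsity constraint. Then
$$\liminf_m\mathcal R_m(s)\ge\Phi(-D_2/2).$$
Suppose further that a maximizer $y_*$ in (2) satisfies
$$\Delta^2\big(q(y_*)-1\big)\le8\gamma\,q(y_*)^2.\tag{12}$$
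Then
$$\mathcal R_m(s)\to\Phi(-D_2/2)>\Phi(-D_1/2).$$
The limit is attained by classical FLD if $y_*=1$, and by ridge-regularized FLD otherwise. Condition (12) holds for every $K$ if $\Delta^2\le32\gamma$. It also holds, with $y_*=1$, if $K^2(1-\gamma)\ge1+\Delta^2/4$.

**Proof.** For the lower bound, we construct a prior on sparse matrices under which a ridge rule is asymptotically Bayes.

*Step 1: a dense prior.* Fix $\Delta'\in(\Delta,B)$ and $\kappa\in(1,K^2)$ with $\kappa(1-\gamma)<1+\Delta'^2/4$. Put
$$c=\frac{\Delta'}2\sqrt{\frac\kappa{\kappa-1}},\qquad\rho=\frac{1+\Delta'^2/4-\kappa(1-\gamma)}{\kappa(\kappa-1)}>0.$$
Choose $k\to\infty$ with $k=o(m)$, such that the divergence in Lemma 5 is $o(k)$. We use $m$ training points and $k$ test points, and put $N=m+k$. The training labels $L_0$ are fixed and balanced. The test labels $L_1$ are independent and uniform. Stack all labels in $L$ and all points in the $N\times p$ matrix $X$.

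Under the law $\mathbb Q$, let the density of $(w,X)$ given $L$ be proportional to
$$\exp\Big(-\tfrac12\|X\|_F^2-\tfrac12|Xw-cL|_2^2-\tfrac12\rho N|w|_2^2\Big).\tag{13}$$
Given $w$ and $L$, the rows are independent Gaussians with precision $I+ww^\top$ and means $\ell_i\delta_w/2$, where $\delta_w=2cw/(1+|w|_2^2)$.

Integrating out $X$ shows that $w$ is independent of $L$, and that $r=|w|_2^2$ has density proportional to
$$r^{p/2-1}\exp\Big\{-\frac N2\Big(\rho r+\log(1+r)+\frac{c^2}{1+r}\Big)\Big\}.$$
Its logarithm, divided by $N/2$, tends to $\phi(r)=\gamma\log r-\rho r-\log(1+r)-c^2/(1+r)$. The function
$$(1+r)\phi'(r)=\frac\gamma r+\gamma-1+\frac{c^2}{1+r}-\rho(1+r)$$
is strictly decreasing and vanishes at $r=\kappa-1$. By Laplace's method, $|w|_2^2\to\kappa-1$ in probability.

*Step 2: a sparse prior.* Define the law $\mathbb P$ as follows. Condition $w$ on an event, of probability tending to one, on which $|w|_2^2=\kappa-1+o(1)$. Draw $W$ from Lemma 5. Keep the labels and means as above, but use the precision matrix $I+ww^\top+W$.

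This matrix has eigenvalues in $[1-o(1),\kappa+o(1)]$, and $|\delta_w|_\Theta\to\Delta'$. After the data are multiplied by the known constant $\kappa^{1/4}$, Assumptions 1–3 hold for large $m$. By the chain rule and Lemma 5, the two laws of $(X,L_1)$ satisfy
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=o(k).\tag{14}$$

*Step 3: no classifier improves on ridge.* Split $X$ into training rows $X_0$ and test rows $X_1$. Put
$$V=(X_0^\top X_0+\rho NI)^{-1},\quad\hat w=cVX_0^\top L_0,\quad f=X_1\hat w,\quad\Gamma=(I+X_1VX_1^\top)^{-1}.$$
Integrating $w$ out of (13) gives
$$\mathbb Q(L_1\mid X)\propto\exp\big\{-\tfrac12(cL_1-f)^\top\Gamma(cL_1-f)\big\}.$$
Let $\tilde{\mathbb Q}(\cdot\mid X)$ be the law obtained by replacing $\Gamma$ with $\|\Gamma\|I$. It is a product law, and the most likely value of its $i$th label is $\mathrm{sign}(f_i)$. For every $L_1$,
$$\Big|\log\frac{\mathbb Q(L_1\mid X)}{\tilde{\mathbb Q}(L_1\mid X)}\Big|\le2\,\big\|\Gamma-\|\Gamma\|I\big\|\,\big(c^2k+|f|_2^2\big).\tag{15}$$

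Under $\mathbb P$, condition on the parameters and on $X_0$. Then $X_1=L_1\delta_w^\top/2+Z\Sigma^{1/2}$ with a standard Gaussian matrix $Z$. Put $U=\Sigma^{1/2}V\Sigma^{1/2}$, so $\|U\|\le C/m$. Bernstein's inequality and a net of the sphere in $\mathbb R^k$ give
$$\|ZUZ^\top-(\operatorname{tr}U)I\|=O_p\big(\sqrt k\,\|U\|_F+k\|U\|\big)=o_p(1).$$
Also $\|L_1\delta_w^\top V^{1/2}\|=O(\sqrt{k/m})$. Hence $\|\Gamma-\|\Gamma\|I\|$, which is at most $1$, tends to zero in probability. Since $|\hat w|_2\le c/(2\sqrt\rho)$, the variable $|f|_2^2/k$ has a bounded second moment. So the right side of (15) has $\mathbb P$-expectation $o(k)$.

Together with (14), this gives
$$\mathbb E_{\mathbb P}\,\mathrm{KL}\big(\mathbb P(L_1\mid X)\,\big\|\,\tilde{\mathbb Q}(L_1\mid X)\big)=o(k).$$
The divergence from a product law is at least the sum of the marginal divergences. By Pinsker's inequality, the expected total variation distance between the $i$th marginals, averaged over $i$, tends to zero.

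Given $X$, any prediction of the $i$th label can improve on $\mathrm{sign}(f_i)$ by at most twice that distance. The test points are identically distributed. Hence every trained classifier has $\mathbb P$-error at least
$$\mathbb E\,\Phi\big(-\mathrm{snr}(\hat w)/2\big)-o(1).$$

*Step 4: the error of this ridge rule.* We have $X_0^\top L_0=m\bar\delta/2$ and $X_0^\top X_0=(m-1)S'+m\bar\delta\bar\delta^\top/4$. Given the parameters, $(m-1)S'\sim W_p(m-1,\Sigma)$ is independent of $\bar\delta$. By the Sherman–Morrison formula, $\hat w$ is a positive multiple of $(S'+\rho_mI)^{-1}\bar\delta$ with $\rho_m\to\rho$.

Apply Fact 2, using $\Sigma=(I+ww^\top)^{-1}+o(1)$ in spectral norm. In the limit, $\rho/\zeta+\gamma/(1+\zeta)=1$. Put $y=1/(1+\zeta)$. Then $g\to\gamma y^2$ and, in probability,
$$\mathrm{snr}(\hat w)^2\to\frac{\Delta'^4(1-\gamma y^2)}{\Delta'^2+4\gamma(\kappa-(\kappa-1)y)^2}.$$
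If $K^2(1-\gamma)\le1+\Delta^2/4$, let $\kappa\uparrow K^2$ and $\Delta'\downarrow\Delta$. The limit superior of the right side is at most $D_2^2$. Otherwise $\gamma<1$, and we fix $\kappa=(1+\Delta^2/4)/(1-\gamma)$ and let $\Delta'\downarrow\Delta$. Then $\rho\to0$ and $y\to1$, so the right side tends to $G(1)\le D_2^2$. This proves the lower bound.

*Step 5: attainment without sparsity.* If $y_*=1$, then $\gamma<1$, and FLD attains the bound by Fact 2.

Otherwise, $G'(0)>0$ shows that $y_*\in(0,1)$. Write $y=y_*$ and $q=q(y_*)$. The equation $G'(y)=0$ implies $\gamma yq<(1-\gamma y^2)(K^2-1)$, so $\gamma y<1$. Put $\zeta=K(1-y)/y$. For any admissible $\Sigma$, the corresponding $\rho$ in Fact 2 lies in $[\zeta(1-\gamma y)-o(1),\ \zeta]$.

The eigenvalues of $y^{-1}\Sigma(\Sigma+\zeta I)^{-1}$ lie in $[1/q,1]$. Let $Y$ have their distribution, weighted by the squared coordinates of $\Theta^{1/2}\delta/|\delta|_\Theta$ in an eigenbasis. Since $g\le\gamma y^2+o(1)$ and $|\delta|_\Theta\ge\Delta$, Fact 2 gives a positive $\mathrm{snr}$ with
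$$\mathrm{snr}^2\ge\Delta^4(1-\gamma y^2)\,\frac{(\mathbb EY)^2}{\Delta^2\mathbb EY^2+4\gamma}-o_p(1).\tag{16}$$
With $\theta=q/(\Delta^2+4\gamma q^2)$, the fraction is at least $\mathbb E[2\theta Y-\theta^2(\Delta^2Y^2+4\gamma)]$. The integrand is concave in $Y$. Condition (12) says that its value at $1$ is at least its value at $1/q$, which is $1/(\Delta^2+4\gamma q^2)$. Thus $\mathrm{snr}^2\ge D_2^2-o_p(1)$.

The required $\rho$ is unknown, but it lies in a fixed compact subinterval of $(0,\infty)$. There $\mathrm{snr}$ is Lipschitz in $\rho$ w.h.p. Selecting $\rho$ from a fine fixed grid, using about $\sqrt m$ held-out samples, therefore loses arbitrarily little.

*Step 6: the jump is strict.* Suppose $y_*<1$. For the stars in the proof of Theorem 2, all but two eigenvalues of $\Sigma$ equal $1/\chi<K$. On them, $g$ stays below $\gamma y^2$ by a fixed margin, so ridge exceeds the bound (16) by a fixed margin. The lower bound proved for those stars then forces $D_1>D_2$.

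Suppose $y_*=1$, so $D_2^2=(1-\gamma)D_0^2$. If $\Delta^2\le4\sqrt\gamma$, then $D_1=D_0>D_2$. Otherwise, (11) gives
$$\Delta^2-D_1^2\le\frac{\gamma(\Delta^2+4)}{(1+\sqrt\gamma)^2}<\frac{\gamma(\Delta^2+4)\Delta^2}{\Delta^2+4\gamma}=\Delta^2-D_2^2.$$

Finally, $(q-1)/q^2\le1/4$, so $\Delta^2\le32\gamma$ implies (12). The inequality $K^2(1-\gamma)\ge1+\Delta^2/4$ says that $\gamma<1$ and $G'(1)\ge0$. In that case $G$ is a positive concave function divided by a positive convex one, so $1$ is a maximizer. ∎

### 4.3 Summary of Results

Table 1 evaluates the limits at one parameter point. The entries come from the formulas, not from simulation.

*Table 1: Limiting minimax error for $p=2m$, $\Delta=4$ and $K=4$. With all parameters known, the error is 2.3%.*

| Number of edges | Graph | Minimax error |
|---|---|---|
| $s=o(m)$ | unknown | 5.1% |
| $p-1\le s=o(m^{3/2})$ | unknown | 6.5% |
| $p-1\le s=o(m^2)$ | known | 6.5% |
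| $s\gg m^{3/2}$ | unknown | 40.8% |
| unrestricted | unknown | 40.8% |

**Remark 3.** When $\gamma\ge1$, the inequality $q(y)^2\ge4(K^2-1)(1-y)$ gives $D_2^2\le\Delta^4/(8\gamma(K^2-1))$. So above the threshold, the minimax error approaches $1/2$ as $K$ grows, whether or not (12) holds. Below the threshold, Corollary 1 keeps it away from $1/2$ uniformly in $K$.

## 5 Related Work and Discussion

The question and the step (4) come from Xiong et al. [2018]. They build on the de-biased Lasso [Zhang and Zhang, 2014; Javanmard and Montanari, 2014] and its matrix version [Janková and van de Geer, 2015].

The closest optimality theory for a sparse precision matrix is that of Fan et al. [2013]. They find the classification phase boundary for rare and weak means, mainly with polylogarithmic degrees. Cai and Zhang [2019] obtain minimax rates when $\beta$ is sparse. For dense means and $p\asymp m$, Dobriban and Wager [2018] and Wang and Jiang [2018] compute the errors of particular rules. The latter paper includes the value $\Phi(-D_0/2)$ for the plug-in rule with known $\Sigma$. Spectral-norm estimation rates for $\Theta$ scale with $d\sqrt{\log p/m}$ at maximum degree $d$ [Cai et al., 2016], so plug-in arguments based on them exclude even one hub of degree $p-1$. Our results allow such hubs, give exact constants, and apply to all classifiers.

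Several ingredients adapt earlier ideas:

- The sparse start is a Lasso discriminant, as in Mai et al. [2012]. Splitting a signal into sparse and dense parts appears in Chernozhukov et al. [2017].
- Matching linear shrinkage with a Gaussian prior follows Pinsker [1980].
- Thresholding below the level $\sqrt{\log p/m}$ is used by Deshpande and Montanari [2016] and Collier et al. [2017]. Condition (5) makes it work despite the bias left in $\tilde\Theta$.
- The prior (13) is a ridge version of the device of Kiefer and Schwartz [1965].
- Random sparsification of a matrix is studied by Achlioptas and McSherry [2007]. Lemma 5 combines it with the standard second-moment method.

**Discussion and Future Work.** We have not determined the limit in the windows $s\asymp m$ with $s<p-1$, and $s\asymp m^{3/2}$. When (12) fails, Theorem 3 gives only a lower bound. We do not know whether a polynomial-time method covers the last factor $\sqrt{\log m}$ below the threshold. The analysis is asymptotic, assumes balanced Gaussian classes, and tunes DDLD using the class parameters $K,\Delta,B$ and $s$.

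## 6 Conclusion

We determined the worst-case value of a sparse precision matrix for discriminant analysis when $p$ is proportional to $m$. From $p-1$ up to $o(m^{3/2})$ edges, the minimax error is that of a single star, and damped de-biasing attains it. Beyond $m^{3/2}$ edges, a sparse matrix can imitate a dense one. Under condition (12), sparsity then gives no asymptotic worst-case gain over ridge-regularized or classical FLD.
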